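# Gaussian Universality for Shallow Neural Networks: A Sharp Threshold for Beating Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Shallow ReLU networks trained with weight decay place their neurons adaptively, so they are expected to exploit structure, such as sparsity, that kernel methods cannot see. We determine when this happens for Gaussian kernel machines on $\mathbb R^d$ with infinitely many random centers. We work in fixed dimension, with noisy samples and covariates with Student-type tails. Let $h\to0$ be the bandwidth and $m$ the number of centers per unit volume. If $mh\to0$, the tuned network beats kernel ridge regression by an unbounded factor. If $mh\to\infty$, the test risk of the globally optimal network is asymptotically equal to its risk on the Gaussian process with the same covariance. In that regime it exceeds the risk of kernel ridge regression by a factor bounded away from one. For $d\ge2$, this covers targets made of isolated, easily detected bumps. The same conclusions hold for stationary targets with a finite range of dependence and finite moments.

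## 1 Introduction

The basic task of supervised learning is to estimate a function $f:\mathbb R^d\to\mathbb R$ from noisy evaluations. Kernel ridge regression is linear in the labels, so its average error on a centered random target depends only on the covariance of the target. A single-hidden-layer ReLU network trained with weight decay is nonlinear in the labels. It is regularized by the second-order Radon total variation $\mathcal R\mathrm{TV}^2$, an $\ell_1$-type seminorm. In one dimension it is a locally adaptive spline, and it outperforms linear methods on spatially inhomogeneous targets (Parhi and Nowak, 2023).

Kumar, Parhi and Belkin (2025) compared the two models on all of $\mathbb R^d$. They constructed Gaussian kernel machines with infinitely many centers, finite norm in the reproducing kernel Hilbert space (RKHS), and diverging $\mathcal R\mathrm{TV}^2$. They left open what this means for learning. A comparison of norms does not say which estimator makes the smaller error, so we ask the question directly.

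<center><i>When does a trained network learn a many-center kernel machine better than kernel regression does?</i></center>

The answer is governed by $mh$, which is proportional to the number of centers within distance $h$ of a unit piece of a hyperplane. Theorem 9 in Section 5 has three parts.

1. **Universality.** If $mh\to\infty$, the risk of the network depends asymptotically on the target only through its covariance, as the risk of a linear method does.
2. **A strict gap.** In the same regime, the network with the best deterministic weight decay in a polynomially wide range has risk at least $1+c$ times that of kernel ridge regression.
3. **Sharpness.** If $mh\to0$, the risk of the tuned network tends to zero, while that of kernel ridge regression does not.

The target itself is close to Gaussian only when $mh^d\to\infty$. In the window $h^{-1}\ll m\ll h^{-d}$, which is nonempty exactly when $d\ge2$, most bumps are isolated and simple thresholding has vanishing risk (Proposition 10). The network gains nothing from this sparsity. Parts 1 and 2 also hold for textures with edges or other local structure.

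The key idea is that the error of the trained network is a projection onto a convex set defined by one constraint per hyperplane. Solutions for *different* targets can therefore be glued together on the space of hyperplanes (Theorem 5 in Section 4). It is then enough to couple the target with a Gaussian field on one small cell of hyperplanes at a time, where a central limit theorem applies. No global coupling is needed, and in the sparse window no accurate one exists.

## 2 Related Work

**Function spaces of shallow networks.** The representational cost of shallow ReLU networks was studied by Bach (2017) and expressed through the Radon transform by Ongie et al. (2020). Parhi and Nowak (2021) proved the representer theorem, and Nakhleh and Nowak (2026) study deep analogues. We use Bach's lifting to the sphere and the entropy bound of Siegel and Xu (2024). Kumar et al. (2025) bound $\mathcal R\mathrm{TV}^2$ below by the $\ell_1$-norm of the coefficients when the centers have separated projections. Separated projections correspond to $mh\to0$ in our model. Our main result concerns the opposite regime.

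**Networks versus kernel methods.** The advantage of nonlinear estimators on sparse targets is classical (Mammen and van de Geer, 1997; Donoho and Johnstone, 1998). Parhi and Nowak (2023) and Zhang and Wang (2023) prove minimax advantages for shallow and for parallel deep networks with weight decay. The closest result in the other direction is due to Petrini et al. (2022). For smooth Gaussian targets on the sphere, they predict that sparse feature learning has worse rates than lazy training, using an analysis on the circle and a numerically tested ansatz in higher dimension. We compare risks at the level of constants. We also treat non-Gaussian targets, for which kernel regression can be far from Bayes optimal.

**Gaussian universality.** That projections tend to be Gaussian is an old observation (Diaconis and Freedman, 1984), and ridgelets are known to represent point singularities inefficiently (Candès and Donoho, 1999). Universality theorems for empirical risk minimization replace high-dimensional *features* by Gaussian ones (Montanari and Saeed, 2022; Hu and Lu, 2023). Here the dimension is fixed, all features are trained, and it is the *target* that is replaced. We know of no earlier result of this kind.

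## 3 Problem Setup and Preliminaries

Throughout, $d\ge1$ is fixed, $s=(d+3)/2$, and $[x]=(1+|x|^2)^{1/2}$. Limits are taken as $h\to0$, and estimates are asserted for small $h$. The constants $c,C>0$ do not depend on $h$.

### 3.1 The Radon Bounded Variation Space

Let $\sigma(t)=\max(t,0)$. The space $\mathcal R\mathrm{BV}^2(\mathbb R^d)$ consists of the functions

$$\phi(x)=a_0+a^{\mathsf T}x+\int_{\mathbb S^{d-1}\times[0,\infty)}\sigma(\beta^{\mathsf T}x-t)\,d\mu(\beta,t)\tag{1}$$

with $\mu$ a finite signed measure. The seminorm $|\phi|_{\mathcal R}:=\mathcal R\mathrm{TV}^2(\phi)$ is the least possible $\|\mu\|$ (Ongie et al., 2020; Parhi and Nowak, 2021). It is finite on Schwartz functions, invariant under translations, and satisfies $|\phi(\cdot/h)|_{\mathcal R}=|\phi|_{\mathcal R}/h$. We write $N(\phi)$ for the least possible $|a_0|+|a|+\|\mu\|$.

### 3.2 Random Targets

**Definition 1.** A *target* is a random field of one of two types.

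(a) *Infinite-center kernel machine.* Let $(z_i)$ be a Poisson process on $\mathbb R^d$ with intensity $m=m(h)\ge1$. Let $(\alpha_i)$ be independent marks from a fixed law with mean $0$, variance $1$ and all moments finite. Set

$$f(x)=(\pi^{d/2}mh^d)^{-1/2}\sum_i\alpha_i\exp\Big(-\frac{|x-z_i|^2}{2h^2}\Big).$$

(b) *Texture.* Let $Z$ be a fixed measurable stationary field with mean $0$, variance $1$, all moments finite and continuous covariance. Assume that its restrictions to any two sets more than a fixed distance apart are independent. Set $f=Z(\cdot/h)$ and $m=h^{-d}$.

In both cases the covariance is $K_h(x,x')=K((x-x')/h)$, where $K$ is continuous and integrable with $K(0)=1$. Moreover $\mathbb E|f(x)|^k\le C_kh^{-kd/2}$ for every $k$. In case (a), $K(x)=e^{-|x|^2/4}$ for every $m$. We write $g$ for the centered Gaussian field with covariance $K_h$.

**Example 1.** Place randomly oriented unit cubes at the points of a Poisson process. The indicator of their union, centered and normalized, defines a texture. Every texture has $mh\to\infty$ when $d\ge2$.

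### 3.3 The Regression Problem

**Assumption 1.** The covariates have density $w(x)=\omega(u(x))\,[x]^{-d-3}$, where $u(x)=(x,1)/[x]\in\mathbb S^d$ and $\omega$ is a smooth, positive, even function on $\mathbb S^d$.

A constant $\omega$ gives a Student law with three degrees of freedom. Any Gaussian density, or any smooth compactly supported density, satisfies the assumption after mixing with an arbitrarily small multiple of this law.

Fix $\tau>0$ and $A>s$. Let $n=\lceil h^{-p}\rceil$, where $p$ is fixed and sufficiently large in terms of $d$ and $A$. We observe

$$y_i=f(x_i)+\tau\sqrt{nh^d}\,\gamma_i,\qquad i=1,\dots,n,$$

where the $x_i\sim w$, the $\gamma_i\sim\mathcal N(0,1)$ and $f$ are independent. Thus the average signal-to-noise ratio in a cell of side $h$ is of order one. Rescaling the labels gives the usual model with fixed noise and a signal at the resolution limit.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(w)$, and let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ be their empirical versions. The *trained network* is any measurable choice of

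$$\hat f_\lambda\in\arg\min_\phi\ \tfrac12\|y-\phi\|_n^2+\lambda|\phi|_{\mathcal R}.$$

This includes the global minimizers of the weight decay objective over networks of width at least $n$, with unpenalized biases and affine skip connection (Parhi and Nowak, 2021, 2023). We consider all $\lambda\ge h^A$ and write $\Lambda=\lambda/h^s$. The natural scale turns out to be $\Lambda\asymp1$.

*Kernel ridge regression* on the design $X=(x_i)$ is

$$\bar f=K_h(\cdot,X)\big(K_h(X,X)+\tau^2nh^dI\big)^{-1}y.$$

Expectations are over the target and the noise, given the design. The test risks are

$$R_f(\lambda)=\mathbb E\|\hat f_\lambda-f\|^2,\qquad R_{\rm ker}=\mathbb E\|\bar f-f\|^2.$$

We define $\hat g_\lambda$, $\bar g$ and $R_g(\lambda)$ in the same way for the target $g$. By linearity, $R_{\rm ker}$ is the same for $f$ and $g$.

Finally, put

$$D=\sup_{N(\phi),N(\psi)\le1}|\langle\phi,\psi\rangle_n-\langle\phi,\psi\rangle|,\qquad \eta_f=\sup_{N(\phi)\le1}|\langle f,\phi\rangle_n-\langle f,\phi\rangle|.$$

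Call the design *good* if $D\le n^{-1/4}$ and $\mathbb E\eta_f^2+\mathbb E\eta_g^2\le n^{-1/2}$.

**Lemma 1.** *The design is good with probability tending to one.*

The proof is in Appendix A. From now on the design is good. We will repeatedly use

$$N(\phi)\le C(|\phi|_{\mathcal R}+\|\phi\|),\qquad \operatorname{Var}\langle g,\phi\rangle\le Ch^d\|\phi\|^2.\tag{2}$$

The first bound holds because the neurons in (1) are bounded in $L^2(w)$ and the affine functions form a finite-dimensional space. Since $D\to0$, it also holds with $\|\phi\|_n$. The second bound is Young's convolution inequality.

## 4 The Error of a Trained Network in the Radon Domain

In this section we write the error of the network as a projection, and then show that it can be localized on the space of hyperplanes.

### 4.1 The Error as a Projection

Let $\xi(\phi)=\langle y-f,\phi\rangle_n$. This is a centered Gaussian variable with variance $\tau^2h^d\|\phi\|_n^2$, independent of the target.

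**Lemma 2.** *Let $\zeta=\xi$ or $\zeta=\xi+\langle g,\cdot\rangle$. Outside an event whose probability is $O(h^k)$ for every $k$,*

$$|\zeta(\phi)|\le\tfrac\lambda2|\phi|_{\mathcal R}+C\Lambda^{-d/3}\|\phi\|$$

*for all $\phi\in\mathcal R\mathrm{BV}^2(\mathbb R^d)$ and all $h^A\le\lambda\le h^s\log(1/h)$.*

Let $\Omega_0$ be the event that this holds for $\zeta=\xi$. Define

$$\mathcal E_\lambda=\big\{\rho\in L^2(w):\ |\xi(\phi)+\langle\rho,\phi\rangle|\le\lambda|\phi|_{\mathcal R}\ \text{ for all }\phi\in\mathcal R\mathrm{BV}^2(\mathbb R^d)\big\}.\tag{3}$$

This set is closed and convex, increases with $\lambda$, and does not depend on the target. On $\Omega_0$, let $\Pi_\lambda$ be the metric projection onto it. Off $\Omega_0$, set $\Pi_\lambda=0$. Write $\tilde F=F-\Pi_\lambda F$. Both $\Pi_\lambda$ and $F\mapsto\tilde F$ are $1$-Lipschitz.

**Theorem 3.** *Let $\lambda\ge h^A$. On $\Omega_0$, the set $\mathcal E_\lambda$ is nonempty, and for every $F\in L^2(w)$ we have $\tilde F\in\mathcal R\mathrm{BV}^2(\mathbb R^d)$ and*

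$$\xi(\tilde F)+\langle F-\tilde F,\tilde F\rangle=\lambda|\tilde F|_{\mathcal R}.\tag{4}$$

*Moreover, $\sup_{\lambda\ge h^A}\mathbb E\|(f-\hat f_\lambda)-\Pi_\lambda f\|^2\to0$, and likewise for $g$.*

Lemma 2 and Theorem 3 are proved in Appendix A. Inserting Lemma 2 into (4) with $F=0$ and with $F=g$ gives

$$\|\Pi_\lambda0\|\le C\Lambda^{-d/3},\qquad\|\tilde g\|\le C\Lambda^{-d/3},\tag{5}$$

for $\lambda$ in the range of Lemma 2 and outside the respective exceptional events.

### 4.2 Gluing on the Space of Hyperplanes

A pair $\pm v\in\mathbb S^d$ labels the neuron $a_v(x)=|v^{\mathsf T}(x,1)|$, and hence a hyperplane. Define $\mathcal Q\rho(v)=\langle\rho,a_v\rangle$. At the pole $v=(0,\dots,0,1)$, the value of $\mathcal Q\rho$ is $\langle\rho,1\rangle$, and its gradient lists the inner products of $\rho$ with the coordinate functions.

Since $|t|=2\sigma(t)-t$, the representation (1) shows that $\rho\in\mathcal E_\lambda$ if and only if both of the following hold.

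* **(E1)** The value and gradient of $\mathcal Q\rho$ at the pole are those for which $\xi+\langle\rho,\cdot\rangle$ vanishes on affine functions.
* **(E2)** $|\xi(a_v)+\mathcal Q\rho(v)|\le2\lambda|(v_1,\dots,v_d)|$ for every $v\in\mathbb S^d$.

Both conditions are preserved when functions $\mathcal Q\rho$ are combined by a smooth partition of unity.

We equip $\mathbb S^d$ with half its surface measure and write $\|\cdot\|_q$ for the $L^q$ norms there. The next lemma is proved in Appendix B.

**Lemma 4.** *The map $\mathcal Q$ is an isomorphism from $L^2(w)$ onto the even functions in $H^s(\mathbb S^d)$. There is a pseudodifferential operator $T$ of order $s$ such that $V=T\mathcal Q$ is unitary from $L^2(w)$ onto the even functions in $L^2(\mathbb S^d)$. For fixed $b\in C_c^\infty(\mathbb R^d)$ and $L<\infty$, the bumps $b_z=b((\cdot-z)/h)$ with $|z|\le L$ satisfy*

$$\|Vb_z\|_{H^1}^2\le Ch^{d-2},\qquad\|Vb_z\|_3^3\le Ch^{(3d-1)/2}.\tag{6}$$

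For $0<\theta\le1$, fix $O(\theta^{-d})$ smooth even functions $\chi_j$ with $\sum_j\chi_j^2=1$ and $|\nabla^k\chi_j|\le C_k\theta^{-k}$. Each is supported inside a pair of antipodal caps of radius $\theta$, and the caps have bounded overlap. For random elements $F,F'$ of $L^2(w)$, put

$$\mathcal W_\theta(F,F')^2=\sum_jW_2(\chi_jVF,\chi_jVF')^2,$$

where $W_2$ is the quadratic Wasserstein distance between laws on $L^2(\mathbb S^d)$. This is a pseudometric on laws, bounded by $W_2(F,F')$. It can be much smaller, because each cell may use its own coupling.

**Theorem 5 (Gluing).** *Fix the noise in $\Omega_0$, and let $\lambda\ge h^A$ and $\lambda^{1/s}\le\theta\le1$. If $\mathbb E\|F\|^2\le4$ and $\mathbb E\|F'\|^2\le4$, then*

$$\Big|\big(\mathbb E\operatorname{dist}(F,\mathcal E_\lambda)^2\big)^{1/2}-\big(\mathbb E\operatorname{dist}(F',\mathcal E_\lambda)^2\big)^{1/2}\Big|\le\mathcal W_\theta(F,F')+\frac{C\lambda^{1/s}}{\theta},$$

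*where $C$ depends only on $d$ and $w$.*

**Proof.** By disintegration, we can construct $F$ and copies $F_j$ of $F'$ on one probability space so that $(\chi_jVF,\chi_jVF_j)$ is an optimal coupling for each $j$. Put

$$\rho_0=\Pi_\lambda0,\qquad\rho_j=\Pi_\lambda F_j,\qquad q_j=\mathcal Q(\rho_j-\rho_0).$$

The $q_j$ are identically distributed. By (E2), $\|q_j\|_\infty\le4\lambda$. By Lemma 4, $\|q_j\|_{H^s}\le C\|F_j\|$.

Define $\rho$ by $\mathcal Q\rho=\sum_j\chi_j^2\mathcal Q\rho_j$. Then $\rho\in\mathcal E_\lambda$ by (E1) and (E2), and

$$V\rho=\sum_j\chi_j^2V\rho_j+r,\qquad r=\sum_j[T,\chi_j^2]q_j.$$

The pointwise Cauchy–Schwarz inequality gives

$$\operatorname{dist}(F,\mathcal E_\lambda)\le\|F-\rho\|\le\Big(\sum_j\|\chi_jV(F-\rho_j)\|_2^2\Big)^{1/2}+\|r\|_2.$$

Write $F-\rho_j=(F-F_j)+\tilde F_j$. Every $F_j$ has the law of $F'$, so

$$\sum_j\mathbb E\|\chi_jV\tilde F_j\|_2^2=\mathbb E\operatorname{dist}(F',\mathcal E_\lambda)^2.$$

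By Minkowski's inequality and the symmetry between $F$ and $F'$, it remains to prove $\mathbb E\|r\|_2^2\le C\lambda^{2/s}\theta^{-2}$.

We use the Kato–Ponce commutator estimate, in its form for operators of order $s>0$, and the Moser product estimate (Kato and Ponce, 1988; Taylor, 1991, Chapter 3):

$$\|[T,\chi]q\|_2\le C\big(\|\chi\|_{\rm Lip}\|q\|_{H^{s-1}}+\|\chi\|_{H^s}\|q\|_\infty\big),$$

$$\|\chi q\|_{H^s}\le C\big(\|\chi\|_\infty\|q\|_{H^s}+\|\chi\|_{H^s}\|q\|_\infty\big).$$

Take independent random signs $\varepsilon_j$ and set $\chi=\sum_j\varepsilon_j\chi_j$. Then $\|\chi\|_\infty\le C$, $\|\chi\|_{\rm Lip}\le C/\theta$ and $\|\chi\|_{H^s}\le C\theta^{-s}$. Let $q$ be any random function with $\|q\|_\infty\le C\lambda$ and $\mathbb E\|q\|_{H^s}^2\le C$. Since $\|q\|_{H^{s-1}}\le\|q\|_2^{1/s}\|q\|_{H^s}^{1-1/s}$, we get

$$\mathbb E\|[T,\chi]q\|_2^2\le C(\lambda^{2/s}\theta^{-2}+\lambda^2\theta^{-2s})\le C\lambda^{2/s}\theta^{-2}.\tag{7}$$

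Now split

$$r=\sum_j\chi_j[T,\chi_j]q_j+\sum_j[T,\chi_j](\chi_jq_j).$$

The mean square of the first sum is at most $\sum_j\mathbb E\|[T,\chi_j]q_1\|_2^2=\mathbb E\|[T,\chi]q_1\|_2^2$, to which (7) applies.

The second sum is the average over the signs of $[T,\chi]q$, with $q=\sum_j\varepsilon_j\chi_jq_j$. Here $\|q\|_\infty\le C\lambda$, and

$$\mathbb E\|q\|_{H^s}^2=\sum_j\mathbb E\|\chi_jq_1\|_{H^s}^2=\mathbb E\|\chi q_1\|_{H^s}^2\le C$$

by the product estimate. Jensen's inequality and (7) finish the proof. ∎

## 5 Gaussian Universality and a Sharp Threshold

We first state three lemmas. The first is the central limit theorem on cells of hyperplanes, proved in Appendix C.

**Lemma 6.** *If $mh\to\infty$, then $\mathcal W_{\kappa h}(f,g)\to0$ for every fixed $\kappa\ge1$.*

For lower bounds we test against ridge functions. Their profile is the Hermite function $\psi(t)=H_{d+1}(t)e^{-t^2/2}$, which also appears in Kumar et al. (2025). The next two lemmas are proved in Appendix D.

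**Lemma 7.** *For $0<\ell\le1$, $\beta\in\mathbb S^{d-1}$ and $t\in[0,1]$, let $\psi_{\beta,t}(x)=\ell\,\psi((\beta^{\mathsf T}x-t)/\ell)$. Then $N(\psi_{\beta,t})\le C$ and $\|\psi_{\beta,t}\|^2\asymp\ell^3$, and for all $\rho\in L^2(w)$,*

$$\int_{\mathbb S^{d-1}}\int_0^1\langle\rho,\psi_{\beta,t}\rangle^2\,dt\,d\beta\le C\ell^{d+3}\|\rho\|^2.\tag{8}$$

**Lemma 8.** *We have $R_{\rm ker}\le1-c$. For kernel machines we also have $R_{\rm ker}\ge c$.*

### 5.1 The Main Theorem

**Theorem 9.** *Let $f$ be a target as in Definition 1, in the regression problem of Section 3.3. The following statements hold along every sequence of good designs.*

1. *If $mh\to\infty$, then*
$$\sup_{\lambda\ge h^A}\Big|\frac{R_f(\lambda)}{R_g(\lambda)}-1\Big|\longrightarrow0.$$

2. *There is $c=c(d,w,K,\tau)>0$ such that, if $mh\to\infty$, then for all small $h$,*
$$\inf_{\lambda\ge h^A}R_f(\lambda)\ge(1+c)R_{\rm ker}.$$

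3. *If $f$ is a kernel machine and $mh\to0$, then $\inf_{\lambda\ge h^A}R_f(\lambda)\to0$, while $R_{\rm ker}$ stays bounded away from zero.*

**Proof.** Put $\tilde R_F(\lambda)=\mathbb E\|\Pi_\lambda F\|^2$. By Theorem 3, $R_F^{1/2}-\tilde R_F^{1/2}\to0$ uniformly in $\lambda$, for $F=f$ and $F=g$. Fix $M\ge1$. In Steps 1–4 we assume $mh\to\infty$.

*Step 1: $1/M\le\Lambda\le M$.* Fix the noise in $\Omega_0$. For $F=f,g$, set

$$\Psi_F(t)=\tfrac12\mathbb E\operatorname{dist}(tF,\mathcal E_\lambda)^2,\qquad1\le t\le2.$$

By the first bound in (5), $\Psi_F\le C_M$. Theorem 5 with $\theta=\kappa h$ and $\kappa\ge M^{1/s}$ therefore gives

$$\sup_{[1,2]}|\Psi_f-\Psi_g|\le C_M\big(\mathcal W_{\kappa h}(f,g)+1/\kappa\big).$$

Since $\kappa$ is arbitrary, Lemma 6 shows that the left side tends to zero, uniformly in the noise and in $\Lambda\in[1/M,M]$.

The derivative $\Psi_F'(t)=\mathbb E\langle F,tF-\Pi_\lambda(tF)\rangle$ is $1$-Lipschitz, because $\mathbb E\|F\|^2=1$. Hence, for every $0<\delta\le1$,

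$$|\Psi_f'(1)-\Psi_g'(1)|\le\delta+2\delta^{-1}\sup_{[1,2]}|\Psi_f-\Psi_g|,$$

so the difference of the derivatives also tends to zero. Finally,

$$\mathbb E\|\Pi_\lambda F\|^2=1-2\Psi_F'(1)+2\Psi_F(1).$$

Averaging over the noise shows that both $\tilde R_f-\tilde R_g$ and $\mathbb E\|\tilde f\|^2-\mathbb E\|\tilde g\|^2$ tend to zero, uniformly in this range.

*Step 2: $\Lambda\ge M$.* At $\Lambda=M$, (5) gives $\mathbb E\|\tilde g\|^2\le CM^{-2d/3}+o(1)$. Here the exceptional event is negligible because $\|\tilde g\|\le\|g\|+C$. By Step 1 the same bound holds for $\tilde f$. The distance to $\mathcal E_\lambda$ decreases with $\lambda$, so for both targets

$$\big|\tilde R_F(\lambda)^{1/2}-1\big|\le CM^{-d/3}+o(1)\qquad\text{uniformly in }\Lambda\ge M.\tag{9}$$

*Step 3: $\Lambda\le1/M$.* Use Lemma 7 with $\ell=M^{-2/3}h$. The standard deviation of $\xi(\psi_{\beta,t})$ is of order $h^{d/2}\ell^{3/2}=h^s/M$. On $\Omega_0$, (3) gives

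$$|\langle\Pi_\lambda F,\psi_{\beta,t}\rangle|\ge\big(|\xi(\psi_{\beta,t})|-Ch^s/M\big)_+.$$

The left side therefore has mean square at least $ch^{2s}/M^2$. By (8), $\tilde R_F(\lambda)\ge cM^{2d/3}$. Also $|\tilde R_f^{1/2}-\tilde R_g^{1/2}|\le2$, since $\Pi_\lambda$ is $1$-Lipschitz. Thus $\tilde R_f/\tilde R_g=1+O(M^{-d/3})$ in this range.

*Step 4: the strict gap.* We show that

$$R_g(\lambda)\ge R_{\rm ker}+c\qquad\text{for all }\lambda\ge h^A.\tag{10}$$

By (9) and Lemma 8, this holds for $\Lambda\ge M_0$ if $M_0$ is a sufficiently large constant. Let $\Lambda\le M_0$. For the Gaussian target, $\bar g=\mathbb E[g\mid y]$, so

$$R_g(\lambda)=R_{\rm ker}+\mathbb E\|\bar g-\hat g_\lambda\|^2.$$

Put $\rho=\mathbb E[\Pi_\lambda g\mid y]$. By Theorem 3, $\rho$ is within $o(1)$ in mean square of $\mathbb E[g-\hat g_\lambda\mid y]=\bar g-\hat g_\lambda$. It suffices to show $\mathbb E\|\rho\|^2\ge c$.

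Take $\ell=h$ in Lemma 7, and let $Y=\mathbb E[\xi(\psi_{\beta,t})\mid y]$, a centered Gaussian variable. The statistic $S=\langle y,\psi_{\beta,t}\rangle_n$ satisfies

$$\operatorname{Cov}(Y,S)=\operatorname{Var}\xi(\psi_{\beta,t})\asymp h^{2s},\qquad\operatorname{Var}S\le Ch^{2s},$$

by (2) and the goodness of the design. Hence $\operatorname{Var}Y\ge ch^{2s}$. On the other hand, (3) gives

$$|\xi(\psi_{\beta,t})+\langle\Pi_\lambda g,\psi_{\beta,t}\rangle|\le CM_0h^s+\mathbf 1_{\Omega_0^c}|\xi(\psi_{\beta,t})|.$$

Conditioning on $y$ yields $|\langle\rho,\psi_{\beta,t}\rangle|\ge(|Y|-CM_0h^s)_+$, up to an error of mean square $o(h^{2s})$. Since $Y$ is Gaussian, $\mathbb E\langle\rho,\psi_{\beta,t}\rangle^2\ge ch^{2s}$, uniformly in $(\beta,t)$. Now (8) gives $\mathbb E\|\rho\|^2\ge c$, which proves (10).

In particular $R_g\ge c$. Part 1 follows from Steps 1–3 by letting $h\to0$ and then $M\to\infty$. Part 2 follows from part 1, (10) and $R_{\rm ker}\le1$.

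*Step 5: $mh\to0$.* Fix $\Lambda$ and $L$. Let $f_L$ be the part of $f$ with centers $|z_i|\le L$, and put $e=\tilde f-f_L$. On $\Omega_0$, subtract the constraint (3) at $\phi=f_L$ from (4). This gives

$$\xi(e)+\langle f-f_L-e,e\rangle\ge\lambda|\tilde f|_{\mathcal R}-\lambda|f_L|_{\mathcal R}\ge\lambda|e|_{\mathcal R}-2\lambda|f_L|_{\mathcal R}.$$

By Lemma 2,

$$\|e\|^2\le\big(C\Lambda^{-d/3}+\|f-f_L\|\big)\|e\|+2\lambda|f_L|_{\mathcal R}.$$

Each Gaussian bump has seminorm $C/h$, so

$$\lambda\,\mathbb E|f_L|_{\mathcal R}\le C\Lambda h^s\cdot L^dm\cdot(mh^d)^{-1/2}h^{-1}=C\Lambda L^d\sqrt{mh}.$$

Therefore

$$\tilde R_f(\lambda)\le C\big(\Lambda^{-2d/3}+\mathbb E\|f-f_L\|^2+\Lambda L^d\sqrt{mh}\big).$$

As $h\to0$, the term $\mathbb E\|f-f_L\|^2$ tends to $\int_{|x|>L}w$. Letting $L,\Lambda\to\infty$ afterwards, and using Lemma 8, proves part 3. ∎

The gap is not caused by the target having infinite norm. If $L=L(h)\to\infty$, then $f_L$ is a finite kernel machine, so it lies in both the Gaussian RKHS of bandwidth $h$ and $\mathcal R\mathrm{BV}^2(\mathbb R^d)$. Part 2 still holds for $f_L$. Indeed, the proofs of Lemma 1 and Theorem 3 are unchanged, $\Pi_\lambda$ is $1$-Lipschitz, and deleting centers decreases the covariance operator and hence the risk of $\bar f$.

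### 5.2 The Sparse Window

When $h^{-1}\ll m\ll h^{-d}$, Theorem 9 and Lemma 8 keep the risk of the network bounded away from zero. The estimation problem itself is easy in this window.

**Proposition 10.** *For kernel machines with $mh^d\to0$, a soft-thresholded local average has risk tending to zero.*

**Proof.** Fix $\delta>0$, and choose $L$ with $\int_{|x|>L}w\le\delta$. Let $b\in C_c^\infty$ be a probability density with small support. For $|x|\le L$, put $S(x)=\langle y,b_x\rangle_n/(h^dw(x))$.

Then $S(x)=f(x)+B+G$, where the noise term $G$ is Gaussian with variance at most $C_{L,b}$. By the continuity of $K$ and $w$ and the goodness of the design, $\mathbb EB^2\le\delta$ if the support of $b$ is small enough.

Estimate $f(x)$ by soft-thresholding $S(x)$ at level $t$, and by zero for $|x|>L$. For $|x|\le L$, the error is at most

$$|B|+(|G|-t)_++\min(|f(x)|,2t).$$

Choose $t$ so that $\mathbb E(|G|-t)_+^2\le\delta$. The last term has mean square at most $2t\,\mathbb E|f(x)|\le Ct\sqrt{mh^d}\to0$. The risk is thus eventually at most $C\delta$. Let $\delta\to0$ slowly. ∎

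## 6 Conclusion

Once a typical hyperplane meets many independent pieces of the target, the risk of a shallow network with weight decay depends only on the covariance of the target, and kernel ridge regression is strictly better. For infinite-center Gaussian kernel machines, the transition occurs at $m\asymp1/h$ in every dimension.

The theorem concerns global minimizers with deterministic $\lambda\ge h^A$. It does not cover interpolation or label-dependent tuning, and the constant $c$ is not explicit. Assumption 1 is used to make $\mathcal Q$ surjective, which fails for compactly supported covariates. That case remains open, as do the critical regime $mh\asymp1$ and the threshold for deeper networks.

## Appendix A: From Finite Samples to a Projection

The ball $\mathcal B=\{N\le1\}$ consists of mixtures of the atoms $\pm1$, $\beta^{\mathsf T}x$ and $\pm\sigma(\beta^{\mathsf T}x-t)$ with $t\ge0$. The atoms and their pairwise products form VC-subgraph classes, with envelopes $[x]$ and $[x]^2$.

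We use two facts about a VC-subgraph class with envelope $G$ (van der Vaart and Wellner, 1996, Theorems 2.6.7, 2.6.9 and 2.14.1).

* The supremum of the empirical deviations has mean square at most $C\|G\|^2/n$. The same holds after the class and $G$ are multiplied by a fixed function.
* For every probability measure $P$, the closed convex hull has $L^2(P)$ entropy at most $C\delta^{-\nu}$ at scale $\delta\|G\|_{L^2(P)}$. Here $\nu<2$ depends only on the VC dimension.

**Proof of Lemma 1.** In this proof we also average over the design. Conditioning on $f$, the first fact gives $\mathbb E\eta_f^2\le C/n$, and likewise for $g$. For $D$, truncate at $|x|\le L$. Since $\int_{|x|\le L}[x]^4w\le CL$ and $\int_{|x|>L}[x]^2w\le C/L$, we get

$$\mathbb ED\le C\big(\sqrt{L/n}+1/L\big).$$

Take $L=n^{1/3}$ and apply Markov's inequality. ∎

**Proof of Lemma 2.** We first show that the entropy of $\mathcal B$ in $L^2(w)$ at scale $\delta$ is at most $C\delta^{-2d/(d+3)}$.

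Siegel and Xu (2024) prove the following. If a dictionary in a Hilbert space is parameterized with Hölder smoothness $a$ by a compact $d$-dimensional manifold, then its closed absolutely convex hull has entropy numbers $O(k^{-1/2-a/d})$.

On $\mathbb S^d$, the map $v\mapsto\sigma(v^{\mathsf T}(x,1))$ has derivative $\mathbf 1\{v^{\mathsf T}(x,1)>0\}(x,1)$. This derivative is $\frac12$-Hölder in $L^2(w)$, because $[x]^2w\,dx=\omega\,du$ and the area of a lune is proportional to its angle. So $a=3/2$, which proves the entropy bound for mixtures of the affine atoms and the atoms with $t\le2$.

A mixture of atoms with $t\in[2^j,2^{j+1}]$ has the form $2^j\phi(\cdot/2^j)$, where $\phi$ is a mixture with $t\in[1,2]$. Such a $\phi$ vanishes on the unit ball, so $\|2^j\phi(\cdot/2^j)\|\le C2^{-j/2}\|\phi\|$. Cover the $j$th piece at scale $c\delta2^{-j/4}$. The entropies $C(\delta2^{j/4})^{-2d/(d+3)}$ sum to the claimed bound.

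Now put $\|\phi\|_*^2=\|\phi\|^2+\|\phi\|_n^2$, so that $\operatorname{Var}\zeta(\phi)\le Ch^d\|\phi\|_*^2$. On $\mathcal B-\mathcal B$ we have $\|\phi\|_*\le2\|\phi\|+2n^{-1/8}$. The entropy bound therefore holds for $\|\cdot\|_*$ at scales above $4n^{-1/8}$. Below that scale we use the second fact.

Take $\delta=c_0\Lambda^{1+d/3}h^s$, which lies between a fixed power of $h$ and $h$. Let

$$S=\sup\{|\zeta(\phi)|:\phi\in\mathcal B,\ \|\phi\|\le\delta\}.$$

For $p$ large, Dudley's inequality gives

$$\mathbb ES\le Ch^{d/2}\big(\delta^{3/(d+3)}+n^{-(2-\nu)/16}\big)\le C_1c_0^{3/(d+3)}\lambda.$$

The variances on this set are at most $Ch^d\delta^2$. By Gaussian concentration, $S\le2C_1c_0^{3/(d+3)}\lambda$ except with probability $\exp(-c\delta^{-2d/(d+3)})$. By homogeneity and (2),

$$|\zeta(\phi)|\le CS\big(|\phi|_{\mathcal R}+\|\phi\|/\delta\big).$$

Choose $c_0$ small, and take a union bound over the values $\lambda=2^jh^A$ in the stated range. ∎

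**Proof of Theorem 3.** Below, the exponents in $h^{-C}$ depend only on $d$ and $A$. On $\Omega_0$, Lemma 2 at $h^A$ gives

$$|\xi(\phi)|\le\tfrac\lambda2|\phi|_{\mathcal R}+h^{-C}\|\phi\|\qquad\text{for all }\lambda\ge h^A.$$

Consider the functional

$$\tfrac12\|\phi\|^2-\langle F,\phi\rangle-\xi(\phi)+\lambda|\phi|_{\mathcal R}.$$

Wherever it is nonpositive, $N(\phi)\le h^{-C}(1+\|F\|^2)$. An $N$-bounded sequence has a subsequence whose representations (1) converge weak-$*$. The functions then converge pointwise, and also in $L^2(w)$ because they are dominated by a multiple of $[x]$. The seminorm is lower semicontinuous under this convergence. Hence a minimizer $\phi_*$ exists.

Its first-order condition says that $F-\phi_*\in\mathcal E_\lambda$ and that (4) holds with $\phi_*$ in place of $\tilde F$. It follows that $\langle\rho-(F-\phi_*),\phi_*\rangle\le0$ for all $\rho\in\mathcal E_\lambda$. Thus $F-\phi_*=\Pi_\lambda F$.

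By (2), $\|\phi\|\le2\|\phi\|_n+C\sqrt D\,|\phi|_{\mathcal R}$. For $p$ large, the same coercivity argument therefore gives $N(\hat f_\lambda)\le h^{-C}(1+\|f\|_n^2)$ on $\Omega_0$. Put $e=\hat f_\lambda-\tilde f$. The two first-order conditions give

$$\xi(e)+\langle f-\hat f_\lambda,e\rangle_n\ \ge\ \lambda|\hat f_\lambda|_{\mathcal R}-\lambda|\tilde f|_{\mathcal R}\ \ge\ \xi(e)+\langle f-\tilde f,e\rangle.$$

Consequently,

$$\|e\|^2\le\langle f-\hat f_\lambda,e\rangle_n-\langle f-\hat f_\lambda,e\rangle\le\big(\eta_f+DN(\hat f_\lambda)\big)N(e).$$

The moment bounds on $f$ give $\mathbb E[\|e\|^2\mathbf 1_{\Omega_0}]\le h^{-C}n^{-1/4}\to0$.

Off $\Omega_0$ we have $\tilde f=f$, and comparison with $\phi=0$ gives $N(\hat f_\lambda)\le Ch^{-A}(1+\|y\|_n^2)$. The moments of this bound are polynomial in $1/h$, so $\Omega_0^c$ contributes $o(1)$. The proof for $g$ is identical. ∎

## Appendix B: The Radon-Domain Isometry

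**Proof of Lemma 4.** Let $J\rho$ be the even function on $\mathbb S^d$ with

$$J\rho(u(x))=\omega(u(x))^{1/2}\rho(x)/[x].$$

Surface measure on the upper hemisphere is $du=[x]^{-d-1}dx$. Hence $J$ is unitary, and $\mathcal Q=\mathcal C\,\omega^{1/2}J$, where $\mathcal CG(v)=\int|v^{\mathsf T}u|G(u)\,du$ is the cosine transform.

Let $\mathcal F$ be the Funk transform, which averages a function over $\{u:u^{\mathsf T}v=0\}$. On spherical harmonics of even degree $k$, the eigenvalues of $\mathcal C$ and $\mathcal F$ are nonzero constant multiples of

$$(-1)^{k/2}\frac{\Gamma(\frac{k-1}2)}{\Gamma(\frac{k+d+2}2)}\qquad\text{and}\qquad(-1)^{k/2}\frac{\Gamma(\frac{k+1}2)}{\Gamma(\frac{k+d}2)},$$

respectively (Rubin, 2015, Chapter 5). The first sequence never vanishes and has magnitude $\asymp(1+k)^{-s}$. This proves the claim about $\mathcal Q$.

The first-order elliptic operator $\mathcal L=\sqrt{-\Delta+(d-1)^2/4}-(d-1)/2$ has eigenvalue $k$ in degree $k$. We use three standard facts about pseudodifferential operators of type $(1,0)$ (Taylor, 1981, Chapters VIII, XI and XII).

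* A symbol of order $a$, applied to $\mathcal L$, gives an operator of order $a$.
* An operator of order $a$ maps $H^{a,q}$ boundedly to $L^q$ for $1<q<\infty$.
* Conjugation by $e^{it\mathcal L}$ preserves the operators of order zero (Egorov's theorem).

Let $U=e^{i\pi\mathcal L/2}$, which acts by $(-1)^{k/2}$ in even degree $k$. By Stirling's expansion, on even functions we have $\mathcal C^{-1}=U^{-1}B$ and $U=B'\mathcal F$, where $B$ has order $s$ and $B'$ has order $(d-1)/2$. Set

$$T=(U\omega^{-1/2}U^{-1})B.$$

Then $T$ has order $s$, and $V=T\mathcal Q=UJ$ is unitary.

The function $G=Jb_z$ is supported in two caps of radius $Ch$, and its derivatives of order $k$ are $O(h^{-k})$. Since $U$ commutes with $\Delta$, the first bound in (6) follows.

For every integer $k\ge0$, the function $\Delta^k\mathcal FG=\mathcal F\Delta^kG$ is $O(h^{d-1-2k})$ and is supported in a band of area $O(h)$. By interpolation, $\|\mathcal FG\|_{H^{a,3}}\le C_ah^{d-1+1/3-a}$ for all $a\ge0$. Taking $a=(d-1)/2$ gives $\|UG\|_3\le Ch^{(d-1)/2+1/3}$, which is the second bound. ∎

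## Appendix C: A Central Limit Theorem on Cells of Hyperplanes

We first record a finite-dimensional estimate. Let $Y_i\in\mathbb R^k$ be independent and centered, and let $G$ be centered Gaussian with the covariance of $Y=\sum_iY_i$. Then, with an absolute constant $C$,

$$W_2(Y,G)^2\le4r^2k+Cr^{-1}\sum_i\mathbb E|Y_i|^3\qquad\text{for all }r>0.\tag{11}$$

Indeed, Bołbotowski and Bouchitté (2025, Theorem 3.1) show that in every dimension

$$W_2(Y,G)^2\le4\sup_\Phi|\mathbb E\Phi(Y)-\mathbb E\Phi(G)|,$$

where $\Phi$ ranges over functions with $1$-Lipschitz gradient. Convolving $\Phi$ with $\mathcal N(0,r^2I)$ changes it by at most $r^2k/2$. By Gaussian integration by parts, the third directional derivatives of the convolution are at most $1/r$. Lindeberg's replacement argument now gives (11), since a Gaussian vector with the covariance of $Y_i$ has third absolute moment at most $C\,\mathbb E|Y_i|^3$.

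**Proof of Lemma 6.** *Reduction to independent bumps.* Fix $\delta>0$. We construct $f^\flat=\sum_iX_i$ with $\mathbb E\|f-f^\flat\|^2\le\delta^2$, such that:

* there are $O(m)$ terms $X_i$, and they are independent and centered;
* each $X_i$ is a linear combination of bumps $b_z$, with $b$ in a fixed finite subset of $C_c^\infty$ and $z$ in a fixed ball;
* the absolute values of the coefficients of $X_i$ sum to $(mh^d)^{-1/2}\Gamma_i$, where $\mathbb E\Gamma_i^3\le C$.

For a kernel machine, replace the Gaussian profile by an $L^2$-close function $b\in C_c^\infty$, and discard the centers outside a large ball. Partition the ball into $O(m)$ sets of volume at most $1/m$. Let $X_i$ collect the centers in the $i$th set.

For a texture, take a periodic array of large cubes separated by corridors wider than the range of dependence. In each cube, project $Z$ onto the translates of finitely many orthonormal $C_c^\infty$ functions supported in the cube. With large cubes and enough functions, the mean square error per unit volume is arbitrarily small. Rescale by $h$ and keep the cubes inside a large ball. The error in $L^2(w)$ is also small, because for small $h$ the density $w$ varies by at most a factor $2$ on each rescaled period cell.

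From now on, constants may depend on $\delta$. By (6),

$$\mathbb E\|Vf^\flat\|_{H^1}^2=\sum_i\mathbb E\|VX_i\|_{H^1}^2\le Ch^{-2},\qquad\sum_i\mathbb E\|VX_i\|_3^3\le C(mh)^{-1/2}.\tag{12}$$

Let $(g,g^\flat)$ be jointly Gaussian with the covariance of $(f,f^\flat)$. Then $\mathbb E\|g-g^\flat\|^2\le\delta^2$.

*Reduction to finite dimension.* Let $\theta=\kappa h$ and $M\ge1$. Let $P_j$ be the projection onto the Dirichlet eigenfunctions of the $j$th pair of caps with eigenvalue at most $(M/h)^2$. By comparison with a Euclidean ball, its rank satisfies $k_j\le C(M\theta/h)^d$. Hence $\sum_jk_j\le C(M/h)^d$. By (12),

$$\sum_j\mathbb E\|(I-P_j)\chi_jVf^\flat\|_2^2\le\frac{h^2}{M^2}\sum_j\mathbb E\|\nabla(\chi_jVf^\flat)\|_2^2\le\frac{Ch^2}{M^2}(h^{-2}+\theta^{-2})\le\frac C{M^2}.$$

The same bound holds for $g^\flat$, which has the same covariance.

*Gaussian approximation.* Hölder's inequality and $\sum_j|\chi_j|^3\le1$ give

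$$\sum_j\|\chi_jVX_i\|_2^3\le C\theta^{d/2}\|VX_i\|_3^3.$$

Apply (11) in each cell to the vectors $P_j\chi_jVX_i$, with $r=r_0h^{d/2}$. Summing over the cells and using (12), we obtain

$$\mathcal W_{\kappa h}(f,g)\le2\delta+\frac CM+C\Big(r_0^2M^d+\frac{\kappa^{d/2}}{r_0\sqrt{mh}}\Big)^{1/2}.$$

Let $h\to0$, then $r_0\to0$, then $M\to\infty$, and finally $\delta\to0$. ∎

## Appendix D: Ridge Tests and the Kernel Risk

**Proof of Lemma 7.** The density of $\beta^{\mathsf T}x$ at a point $r$ is comparable to $(1+r^2)^{-2}$, uniformly in $\beta$. Hence $\|\psi_{\beta,t}\|^2\asymp\ell^3$. Also $|\psi_{\beta,t}|_{\mathcal R}\le\|\psi''\|_{L^1(\mathbb R)}$, so $N(\psi_{\beta,t})\le C$ by (2).

By the Fourier slice theorem, the Fourier transform of $t\mapsto\langle\rho,\psi_{\beta,t}\rangle$ on $\mathbb R$ has modulus $\ell^2|\widehat{\rho w}(r\beta)|\,|\widehat\psi(\ell r)|$ at frequency $r$. Moreover $|\widehat\psi(r)|^2\le C|r|^{d-1}$. Plancherel's theorem in polar coordinates bounds the left side of (8) by

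$$C\ell^{d+3}\int\rho^2w^2\,dx\le C\ell^{d+3}\|\rho\|^2.\qquad∎$$

**Proof of Lemma 8.** We work with the Gaussian target, for which $R_{\rm ker}=1-\mathbb E\|\bar g\|^2$. Fix $|z|\le1$.

Choose a nonzero, nonnegative $b\in C_c^\infty$ supported where $K>1/2$. We have $N(b_z)\le C/h$. By (2) and the goodness of the design, the statistic $\langle y,b_z\rangle_n$ has variance at most $Ch^{2d}$ and covariance at least $ch^d$ with $g(z)$. Its covariance with $\bar g(z)=\mathbb E[g(z)\mid y]$ is the same. Hence $\mathbb E\bar g(z)^2\ge c$, and integrating over $|z|\le1$ gives $R_{\rm ker}\le1-c$.

For the lower bound, write $g=g(z)K_h(z,\cdot)+g'$, where $g'$ is independent of $g(z)$. Even when $g'$ is revealed, the posterior variance of $g(z)$ equals

$$\Big(1+\frac{\|K_h(z,\cdot)\|_n^2}{\tau^2h^d}\Big)^{-1}.$$

For the Gaussian kernel, $N(K_h(z,\cdot))\le C/h$, so $\|K_h(z,\cdot)\|_n^2\le Ch^d$ on a good design. The posterior variance is therefore at least $c$. Integrating over $|z|\le1$ gives $R_{\rm ker}\ge c$. ∎
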